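# At How Many Scales Can Time Be Endogenous? Volatility Inference from Noisy Prices at Arbitrary Stopping Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noisy prices are sampled at stopping times, the multiple sub-grid estimator of integrated volatility can have an asymptotic bias that depends on its block size $n^{1-\alpha}$. We ask for how many exponents $\alpha$ a single sampling scheme can produce such a bias. If the mesh is of order $n^{-1+\eta}$, the squared relative bias, integrated over $\alpha$, is at most a constant times $\eta$, and this order is attained. If $\eta\log\log n\to0$, the uncorrected studentized estimator is asymptotically standard normal outside a set of exponents of vanishing measure, however the times depend on the latent price. This condition on $\eta$ is sharp.

## 1. Introduction

Transaction records are routinely used to measure volatility. The usual model for the latent log price is an Itô process
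$$
dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],\tag{1}
$$
and the target is $\langle X,X\rangle_1=\int_0^1\sigma_s^2\,ds$. Two features of the data complicate the task: prices carry microstructure noise, and observation times may depend on the price path.

The standard remedies for noise aggregate returns over blocks of $q$ consecutive observations; see Zhang et al. (2005), Barndorff-Nielsen et al. (2008) and Jacod et al. (2009). For endogenous times without noise, Fukasawa (2010) and Li et al. (2014) showed that realized volatility has an asymptotic bias governed by the sum of cubed returns, or tricity.

Li, Zhang and Zheng (2013), henceforth LZZ, treated both features together. They take about $n$ observations, a mesh $O_p(n^{-1+\eta})$ and a block size $q$ of order $n^{1-\alpha}$. They assume that the tricity of the $q$-step returns and a fourth-order statistic have limits, described by processes $\bar v$ and $w$. Their central limit theorem then contains the bias $\frac23\int\bar v_s\sigma_s\,dX_s$, which they estimate and remove. Their Remark 1 points out that the usual hitting time examples give $\bar v=0$.

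Later work gives conditions under which endogeneity has no effect. Koike (2013, 2017) assumes that the conditional expected durations converge uniformly to a regular process. The conditions of Bibinger and Mykland (2016) include a limit for a lagged quadratic variation of time that is the same for all intermediate lag windows. Each of these results concerns a block size fixed in advance, and sampling schemes for which certain limits exist.

The block size, however, is chosen by the statistician, and the sampling scheme does not know it. This suggests the question: *at how many block sizes can one scheme be endogenous?* We give three answers.

(a) If the mesh is $n^{-1+o(1)}$ and the quadratic variation of time is finite, the biases at different exponents are square-summable, with a sharp constant. Only countably many exponents can be affected, and every countable set occurs.

(b) For arbitrary stopping times, the total effect over all exponents is at most of order $\eta$. For every $\eta>0$, some scheme has a relative bias of at least $c\sqrt\eta$ at every exponent.

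(c) A feasible central limit theorem without bias correction holds at most exponents for all schemes if and only if $\eta\log\log n\to0$.

In (b) and (c), no functional of the times is assumed to converge and no continuity of the volatility is needed. We know of no earlier limit theory for these estimators in that generality.

Several ideas are borrowed. The link between third moments and the covariance of returns with subsequent variance appears in Li et al. (2014) and Neuberger (2012). Result (a) is a many-scale relative of the kurtosis–skewness inequalities used by Fukasawa (2010, 2014). We find good scales by an energy increment argument, as in Szemerédi (1978). Logarithmic averaging over scales is familiar from the almost sure central limit theorem of Brosamler (1988) and Schatte (1988).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 presents the sampling designs that show sharpness. Section 5 concludes, and the Appendix contains the proofs.

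## 2. Setup and assumptions

We work with (1) on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions. For each $n$ there are stopping times $0=t_0\le t_1\le\dots\le1$ and an $\mathcal F_1$-measurable integer $N$ with $t_N=1$. We put $t_i=0$ for $i<0$. The observations are $Y_i=X_{t_i}+\varepsilon_i$, $0\le i\le N$. The following conditions are in force throughout.

- **H(1).** $\mu$, $\sigma$ and $1/\sigma$ are progressively measurable and locally bounded.
- **H(2).** $N=O_p(n)$.
- **H(3).** $\max_i(t_i-t_{i-1})=O_p(n^{-1+\eta_n})$ for a nonrandom sequence $\eta_n\in[0,1)$.
- **H(4).** The $\varepsilon_i$ are i.i.d., centered and independent of $\mathcal F_1$, with variance $\sigma_\varepsilon^2$ and a finite fourth moment.

Let $q(\alpha)=\lfloor n^{1-\alpha}\rfloor$, $p=\lfloor\sqrt n\rfloor$ and $\overline Y_i=p^{-1}\sum_{j=0}^{p-1}Y_{i-j}$. For $q\ge p$, the uncorrected estimator of LZZ is
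$$
\widehat V(q)=\Big(1-\frac{p^2-1}{3pq}\Big)^{-1}\Big(\frac1q\sum_{i=p+q}^N(\overline Y_i-\overline Y_{i-q})^2-\frac1{pq}\sum_{i=1}^N(Y_i-Y_{i-1})^2\Big).
$$
Our $p$ is larger than theirs, so that one value serves for all $\alpha<1/2$.

To describe the estimation error, put
$$
x_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}}),\qquad a_i=n\int_{t_{i-1}}^{t_i}\sigma_s^2\,ds,\qquad \phi^q_j=q^{-1/2}(1-j/q)_+\,1_{\{j\ge1\}}.
$$
With $*$ denoting convolution on $\mathbb Z$, let
$$
F^q=\phi^q*x,\qquad M^q_t=\sum_iF^q_i\,(X_{t_i\wedge t}-X_{t_{i-1}\wedge t}).
$$
The leading term of $\sqrt{n/q}\,(\widehat V(q)-\langle X,X\rangle_1)$ is $2M^q_1$; see Lemma 1. Endogeneity acts through
$$
B_t(q)=\langle M^q,X\rangle_t\qquad\text{and}\qquad S(q)=\langle M^q,M^q\rangle_1=\frac1n\sum_ia_i(F^q_i)^2 .
$$
These are the finite-sample versions of $\frac13\int_0^t\bar v_s\sigma_s^3ds$ and $\int_0^1w_s\sigma_s^4ds$ in LZZ. If $\mu=0$ and $(\sigma,(t_i))$ is independent of $W$, the conditional mean of $S(q)$ is
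$$
S^\circ(q)=\frac1n\sum_i\sum_{j\ge1}(\phi_j^q)^2a_ia_{i-j}.
$$
We measure the relative bias and the distortion of the variance by
$$
\rho(q)=\frac{\sup_{t\le1}|B_t(q)|}{(S(q)\langle X,X\rangle_1)^{1/2}},\qquad \rho'(q)=\Big|\frac{S(q)}{S^\circ(q)}-1\Big|\wedge1,
$$
with $0/0=0$. Both lie in $[0,1]$.

## 3. Main results

We begin with schemes for which the tricity has a limit, and then drop all convergence assumptions.

### 3.1 Finite quadratic variation of time: A Sum Rule

Up to edge terms, condition C(7) of LZZ at the exponent $\alpha$ says that, with $q=q(\alpha)$ and for every $t$,
$$
T_t(q):=\frac{\sqrt{n/q}}{q}\sum_{q\le i\le N,\ t_i\le t}(X_{t_i}-X_{t_{i-q}})^3\ \overset p\longrightarrow\ \int_0^t\bar v_s(\alpha)\sigma_s^3\,ds.\tag{2}
$$

**Theorem 1.** *(a) Suppose that $\eta_n\to0$, that $n^{-1}\#\{1\le i\le N:t_i\le t\}\overset p\to\int_0^tr_s\,ds$ for every $t$, and that $n^{-1}\sum_ia_i^2\overset p\to\mathcal Q<\infty$. Let $\mathcal A\subset(0,1)$ be a countable set of exponents at which (2) holds. Then, almost surely,*
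$$
\sum_{\alpha\in\mathcal A}\int_0^1\bar v_s(\alpha)^2\sigma_s^4\,ds\ \le\ 3\Big(\mathcal Q-\int_0^1\frac{\sigma_s^4}{r_s}\,ds\Big).\tag{3}
$$
*Consequently, (2) holds with a nonzero limit for at most countably many $\alpha$.*

*(b) Let $\mathcal A\subset(0,1)$ be nonempty and countable, and let $X=W$. There are schemes as in (a), with $\eta_n=0$, such that (2) holds for all $\alpha\in(0,1)$ and $\bar v(\alpha)\neq0$ exactly when $\alpha\in\mathcal A$. The ratio of the two sides of (3) can be made arbitrarily close to one.*

The proof is in Appendix A.2.

**Remark 1.** When $\sigma=r=1$, the right side of (3) is three times the empirical variance of the normalized durations. Thus all exponents share one finite budget, which explains why nonzero sub-grid tricity is rare.

### 3.2 General mesh: The Total Amount of Endogeneity

The exponent $\eta$ enters LZZ as a technical parameter. The next theorem shows that it measures how much endogeneity a scheme can have.

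**Theorem 2.** *There are universal constants $0<c<C<\infty$ with the following properties.*

*(a) If $\eta_n\to\eta$, then*
$$
\int_0^1\big[\rho(q(\alpha))^2+\rho'(q(\alpha))^2\big]\,d\alpha\ \le\ C\eta+o_p(1).
$$

*(b) For every $\eta\in(0,1)$ there is a scheme for $X=W$, with $N\asymp n$ and mesh at most $n^{-1+\eta}$, such that*
$$
P\big(\rho(q(\alpha))^2\ge c\eta\big)\to1\qquad\text{for every }\alpha\in(0,1).
$$

The proof is in Appendix A.3.

**Remark 2.** LZZ expect in their Remark 2 that $w$ will generally differ from its exogenous value. By (a), when the mesh is $n^{-1+o(1)}$, such a difference is confined to a set of exponents whose measure tends to zero.

### 3.3 Inference without bias correction

We estimate the variance of $\widehat V(q)$ by
$$
\widehat\Sigma(q)=\frac8{3q}\sum_{i=p+q}^N\Big(\overline Y_i-\frac1q\sum_{j=0}^{q-1}\overline Y_{i-j}\Big)^3(\overline Y_i-\overline Y_{i-q}).
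$$
This estimator does not presuppose exogeneity. For $0<\alpha<1/2$, define
$$
Z_n(\alpha)=\frac{\widehat V(q(\alpha))-\langle X,X\rangle_1}{\widehat\Sigma(q(\alpha))^{1/2}},
$$
with $Z_n(\alpha)=0$ if $\widehat\Sigma(q(\alpha))\le0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *(a) Suppose that $\eta_n\log\log n\to0$. Then, for all $z\in\mathbb R$ and all nonrandom Borel sets $\mathcal A_n\subset(0,1/2)$,*
$$
\int_{\mathcal A_n}\big(1_{\{Z_n(\alpha)\le z\}}-\Phi(z)\big)\,d\alpha\ \overset p\longrightarrow\ 0 .
$$

*(b) Suppose that $\eta_n\log\log n\to\kappa\in(0,\infty]$ along a subsequence. There is a scheme for $X=W$, satisfying H(3) and $N\asymp n$, such that along this subsequence*
$$
\limsup_nP(Z_n(\alpha)\le0)\le\Phi(-c\sqrt\kappa)<\tfrac12\qquad\text{for every }\alpha\in(0,1/2).
$$
*Here $c>0$ is universal. If $\kappa=\infty$, then $Z_n(\alpha)\overset p\to+\infty$ for every $\alpha\in(0,1/2)$.*

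The proof is in Appendix A.4.

Part (a) is a statement about a single data set. The proportion of exponents whose nominal 95% interval covers $\langle X,X\rangle_1$ tends to $0.95$. The mesh condition allows durations up to any power of $\log n$ divided by $n$. Part (b) applies, with $\kappa=\infty$, to every fixed $\eta>0$.

**Corollary 1.** *If $\eta_n\log\log n\to0$, then for every $z$ and every $\Omega_0\in\mathcal F_1$,*
$$
\int_0^{1/2}\big|P(\{Z_n(\alpha)\le z\}\cap\Omega_0)-\Phi(z)P(\Omega_0)\big|\,d\alpha\to0 .
$$
*If $\alpha^*$ is drawn from a density on $(0,1/2)$, independently of everything else, then $Z_n(\alpha^*)$ converges $\mathcal F_1$-stably to a standard normal variable independent of $\mathcal F_1$.*

*Proof.* Apply Theorem 3(a) to the set of $\alpha$ where the difference is positive, and to its complement. Multiply by $1_{\Omega_0}$ and take expectations. The second claim follows by dominated convergence. ∎

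Drawing $\alpha^*$ close to $1/2$ therefore gives valid intervals at a rate arbitrarily close to $n^{1/4}$. The limit assumptions C(4), C(6), C(7) and C(7′) of LZZ and their bias correction are not needed.

**Remark 3.** Theorem 3(a) does not follow from Theorem 2(a). The variance $S(q)$ need not converge, and the scheme can adjust it in response to the price path. This is the source of the factor $\log\log n$.

## 4. Sampling designs

The three designs below prove part (b) of Theorems 1, 2 and 3, respectively. In all of them $X=W$.

### 4.1 Design I: Durations driven by past returns

Write $\mathcal A=\{\alpha_1,\alpha_2,\dots\}$ and choose $c_k>0$ with $\sum c_k^2=1$. Note that
$$
\sum_j(\phi^q_j)^2=\tfrac13+O(1/q),\qquad \sum_j\phi_j^q\phi_{j+m}^{q'}\le\sqrt{q/q'}\quad(m\in\mathbb Z).\tag{4}
$$
Let $k_n$ increase to $\#\mathcal A$ so slowly that $\max_{k\le k_n}q(\alpha_k)=o(n)$ and the Gram matrix of $(\sqrt3\,\phi^{q(\alpha_k)})_{k\le k_n}$ is within $o(1)$ of the identity in operator norm. Let $\chi$ be $\sum_{k\le k_n}c_k\phi^{q(\alpha_k)}$, normalized in $\ell^2$.

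For $0<\epsilon<1/2$, put $\psi(y)=\epsilon\tanh(\epsilon y)$. Starting from $\zeta_i=0$ for $i\le0$, define recursively
$$
a_i=1+\psi((\chi*\zeta)_i),\qquad t_i=t_{i-1}+a_i/n,\qquad \zeta_i=x_i/\sqrt{a_i},
$$
and finally truncate the times at $1$. Each duration is known when it begins.

### 4.2 Design II: A cascade of bursts

Fix an integer $\beta\ge2$ and let $b=2^\beta$. Divide a time interval into $K$ equal steps, and let $\zeta_v$ be the standardized increment of $W$ over step $v$. For $l\ge0$, let $v_l$ be the largest multiple of $b^{l+1}$ strictly below $v$. Put
$$
H^l_v=\sum_{v_l<u\le v}\frac{\zeta_u}{(b^l+v-u)^{1/2}},\qquad \nu_v=\sum_{l\ge0:\ b^l\mid v}(2b)^l\big(1+1_{\{H^l_v<0\}}\big).
$$
The *cascade with $K$ steps* makes $\nu_v$ observations at the end of step $v$. These are stopping times, and bursts are larger after price falls. The inverse square root weights spread the feedback evenly over scales, in the spirit of skewed multifractal models (Bacry et al., 2012). Summing over $l\le\log_bK$ gives
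$$
\tfrac14K^{1+1/\beta}\le\nu_1+\dots+\nu_K\le4K^{1+1/\beta}.
$$

Design II is the cascade on $[0,1]$ with $\beta=\lceil2/\eta\rceil$ and with $K$ the smallest power of two not below $n^{\beta/(\beta+1)}$. Then $N\asymp n$, and the mesh is $1/K\le n^{-1+\eta/2}$.

### 4.3 Design III: Cascades with optional stopping

This design uses sampling to a foregone conclusion (Anscombe, 1954). Replacing $\eta_n$ by $\eta_n\wedge(\log\log n)^{-1/2}$ leaves $\kappa$ unchanged, so we may assume $\eta_n\to0$. Define $\beta$ and $K$ as in Design II with $\eta=\eta_n$. Then $\beta=O(\log\log n)$ along the subsequence.

Let $R$ be the smallest power of two not below $\sqrt{\log n}$. Split $[0,1]$ into $R$ equal stages, let $U_j$ be the standardized increment of $W$ over stage $j$, and put
$$
K_j=KR^{-4j},\qquad J=\inf\{j\le R:U_j\ge\sqrt{\log R}\}.
$$
On each stage $j\le J$, run the cascade with $K_j$ steps. On each later stage, make $\lceil n/R\rceil$ equidistant observations. At the end of every stage, add $\lceil n/R\rceil$ further observations.

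Then $N\asymp n$. Since $R^{4R}\le n^{\eta_n/2}$ for large $n$, the mesh is at most $n^{-1+\eta_n}$.

**Remark 4.** Simultaneous observations are only a convenience. Replacing $t_i$ by $(t_i+in^{-10})\wedge1$ and keeping one observation at time $1$ removes them. This changes $M^q_1$, $B_1(q)$ and $S(q)$ by $o_p(1)$. Designs II and III are not claimed to satisfy the limit assumptions of LZZ, and they do not contradict their theorem.

## 5. Concluding remarks

A sampling scheme can bias the multiple sub-grid estimator at any prescribed exponent, but its total effect over all exponents is limited by its longest duration. Below the threshold $\eta_n\asymp1/\log\log n$, a randomly chosen block size gives valid inference for every scheme. At or above the threshold, one scheme can invalidate the normal approximation at all exponents at once. We have not identified the best constants in Theorem 2, and Theorem 3 does not cover the endpoint $\alpha=1/2$.

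## Appendix A. Proofs

Part (a) of each theorem rests on statements that certain variables tend to zero in probability. These are unaffected by localization and by an equivalent change of measure. By Girsanov's theorem we may therefore assume:

1. $\mu\equiv0$, and $\sigma$ and $1/\sigma$ are bounded;
2. $N\le C_1n$ and $a_i\le h:=C_1n^{\eta_n}$, with $h\ge1$.

For item 2, follow the scheme until the number of observations or the current duration reaches a large multiple of its bound in H(2) or H(3). From then on, sample at spacing $1/n$. The designs of Section 4 satisfy both items directly.

Below, $C,c$ are universal constants, while $C_1,c_1$ may depend on the localization. Their values may change between occurrences.

### A.1 Prerequisites

We use the Burkholder–Davis–Gundy (BDG) inequality $E\sup|\mathcal L|^k\le C_kE\langle\mathcal L,\mathcal L\rangle_1^{k/2}$ and the exponential inequality
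$$
P(|\mathcal L_1|\ge y,\ \langle\mathcal L,\mathcal L\rangle_1\le v)\le2e^{-y^2/(2v)}\tag{A.1}
$$
for real continuous local martingales starting at zero (Revuz and Yor, 1999, Chapter IV). For martingale differences $d_i$ and $k\ge2$, Burkholder's and Minkowski's inequalities give
$$
\Big\|\sum_id_i\Big\|_k\le C_k\Big(\sum_i\|d_i\|_k^2\Big)^{1/2}.\tag{A.2}
$$

Write $U\prec y$, or $U=O_\prec(y)$, if $\|U\|_k=O(n^\epsilon y)$ for all $k$ and all $\epsilon>0$, uniformly in any indices. This relation is preserved by products and by maxima over polynomially many indices. It implies that $P(|U|>n^\epsilon y)$ decays faster than any power of $n$. By BDG and (A.2), $x_i\prec h^{1/2}$ and $F_i^q\prec h^{1/2}$. If $\eta_n\to0$, then $h\prec1$.

We also use the identity
$$
F^q_{i+1}=\sqrt{n/q}\,\Big(X_{t_i}-\frac1q\sum_{j=0}^{q-1}X_{t_{i-j}}\Big).\tag{A.3}
$$
The first lemma adapts computations from the proof of Theorem 2 in LZZ.

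**Lemma 1.** *Let $\eta_n\to0$ and $q=q(\alpha)$.*

*(i) For $\alpha\in(0,1)$ and $t\in[0,1]$, $T_t(q)-3B_t(q)\overset p\to0$.*

*(ii) Uniformly for $\alpha$ in compact subsets of $(0,1/2)$,*
$$
E\big|\sqrt{n/q}\,(\widehat V(q)-\langle X,X\rangle_1)-2M_1^q\big|+E\big|(n/q)\widehat\Sigma(q)-4S(q)\big|\to0 .
$$

*Proof.* (i) Replace the sum in (2) by $\sum_{i\in\mathbb Z}(X_{t_i\wedge t}-X_{t_{i-q}\wedge t})^3$. This adds $O(q)$ terms and changes $T_t(q)$ by $O_\prec(q/n)$. Apply Itô's formula to each cube. After normalization, the martingale part is $O_\prec(\sqrt{q/n})$. By (A.3), the integrand against $d\langle X,X\rangle_s$ on $(t_{k-1},t_k]$ is
$$
3F_k^q+3\sqrt{n/q}\,(X_s-X_{t_{k-1}})=3F_k^q+O_\prec(q^{-1/2}).
$$
This proves (i).

(ii) Define $\overline X_i$ and $\bar\varepsilon_i$ in the same way as $\overline Y_i$. Extending $q^{-1}\sum(\overline X_i-\overline X_{i-q})^2$ to all $i\in\mathbb Z$ changes it by $O_\prec(q/n)$. The extended sum is
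$$
\frac1n\sum_{i,l}k_{i-l}x_ix_l,\qquad k_j=p^{-2}\sum_{u,v=0}^{p-1}\big(1-|j+u-v|/q\big)_+ .
$$
Here $k_0=1-(p^2-1)/(3pq)$. For $j\ge1$, the difference $k_j/k_0-\sqrt q\,\phi^q_j$ is $O(p/q)$, and it vanishes for $j>2q$. By (A.2), the extended sum divided by $k_0$ equals
$$
\langle X,X\rangle_1+2\sqrt{q/n}\,M_1^q+O_\prec\big(n^{-1/2}+(p/q)\sqrt{q/n}\big).
$$

Next condition on $\mathcal F_1$. The map $\varepsilon\mapsto(\bar\varepsilon_i-\bar\varepsilon_{i-q})_i$ has $\ell^2$ norm at most $2$. Hence the cross term between signal and noise is centered, with variance at most $C\sigma_\varepsilon^2q^{-2}\sum(\overline X_i-\overline X_{i-q})^2\prec1/q$.

The term $q^{-1}\sum(\bar\varepsilon_i-\bar\varepsilon_{i-q})^2$ has mean $2N\sigma_\varepsilon^2/(pq)+O(1/p)$. Its variance is $O(n/(pq^2))$, because each square has variance $O(p^{-2})$ and is independent of all but $O(p)$ others. Finally, $\sum(Y_i-Y_{i-1})^2-2N\sigma_\varepsilon^2$ is $O(\sqrt n)$ in $L^2$. The noise therefore contributes $O(n^{o(1)}q^{-1/2})=o(\sqrt{q/n})$ to $\widehat V(q)$ in $L^1$. This proves the first convergence.

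For $\widehat\Sigma$, write $F=F^q$ and $\Delta_i=\sqrt{n/q}\,(X_{t_i}-X_{t_{i-q}})\prec1$. By (A.3),
$$
F_{i+1}+\Delta_i/q=F_i+x_i/\sqrt q .
$$
Take fourth powers, sum over $i$ and multiply by $q/n$. The terms $F^4$ cancel, and (A.2) gives
$$
\frac4n\sum F_{i+1}^3\Delta_i=\frac{4\sqrt q}n\sum F_i^3x_i+\frac6n\sum F_i^2x_i^2+O_\prec(q^{-1/2})=6S(q)+O_\prec\big(\sqrt{q/n}+q^{-1/2}\big).
$$
Restricting the left side to $p+q\le i\le N$ costs $O_\prec(q/n)$. Moreover,
$$
\big\|\sqrt{n/q}\,(\overline Y_i-X_{t_i})1_{\{p\le i\le N\}}\big\|_4\le n^{o(1)}(\sqrt n/q)^{1/2}.
$$
By (A.3) and Hölder's inequality, we may thus replace $X_{t_i}$ by $\overline Y_i$ at a cost $o(1)$ in $L^1$. The left side then becomes $\frac32(n/q)\widehat\Sigma(q)$. ∎

### A.2 Proof of Theorem 1

**Step 1: The inequality.** For $q\le q'$, uniformly in $k\le C_1n$,
$$
\frac1n\sum_{i\le k}F^q_i\prec\sqrt{q/n},\qquad \frac1n\sum_{i\le k}F_i^qF_i^{q'}=\langle X,X\rangle_{t_k}\sum_j\phi^q_j\phi_j^{q'}+O_\prec(\sqrt{q'/n}).\tag{A.4}
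$$
Indeed, the first sum is linear in $x$, with coefficients at most $\sqrt q$. The second is a quadratic form with coefficients $|c_{lm}|\le1$ that vanish for $|l-m|\ge q'$. Its diagonal coefficients equal $\sum_j\phi_j^q\phi_j^{q'}$ for $l\le k-q'$ and vanish for $l\ge k$. Both estimates now follow from (A.2).

It suffices to treat finite $\mathcal A$. Let $u$ and $u_\alpha$ be rational linear combinations of indicators $1_{[0,t]}$ with $t$ rational. Expand
$$
0\le\frac1n\sum_{i=1}^N\Big(a_i-u(t_i)-\sum_{\alpha}u_\alpha(t_i)F_i^{q(\alpha)}\Big)^2
$$
and pass to the limit using (2), (4), (A.4) and Lemma 1(i). Almost surely,
$$
\int_0^1(2u\sigma^2-u^2r)\,ds+\frac13\sum_\alpha\int_0^1\big(2u_\alpha\bar v(\alpha)\sigma^3-u_\alpha^2\sigma^2\big)\,ds\le\mathcal Q .
$$
The supremum over this countable family of functions gives (3).

The numbers $E[(1+\mathcal Q)^{-1}\int\bar v_s(\alpha)^2\sigma_s^4ds]$ therefore have all finite sums bounded by $3$. Only countably many can be positive.

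**Step 2: Design I.** Before truncation, the $\zeta_i$, $i\ge1$, are independent standard normal variables. After the first $o(n)$ indices, $(a_i,F_i^q)$ is stationary, with bounded second moments and dependence range $o(n)$. Since $Ea_i=1$, Chebyshev's inequality gives
$$
r\equiv1,\qquad\mathcal Q=1+E\psi(\zeta_1)^2,\qquad B_t(q)-tE[a_iF^q_i]\overset p\to0,
$$
with $i$ in the stationary range.

Let $\gamma_j=\sum_m\chi_m\chi_{m+j}$. Since $a_{i-j}$ does not depend on $\zeta_{i-j}$, Gaussian integration by parts gives
$$
E[a_ix_{i-j}]=\chi_jE\big[\sqrt{a_{i-j}}\,\psi'((\chi*\zeta)_i)\big]=\chi_j\Gamma(\gamma_j).
$$
Here $\Gamma$ is a fixed continuous function on $[0,1]$ with $|\Gamma/E\psi'(\zeta_1)-1|\le\epsilon$. Hence $E[a_iF_i^q]=\sum_j\phi^q_j\chi_j\Gamma(\gamma_j)$.

The part of $\chi$ coming from $k>k_0$ has squared norm $O(\sum_{k>k_0}c_k^2)$, so (4) may be applied term by term. If $\alpha\notin\mathcal A$, the sum tends to zero. If $\alpha=\alpha_k$, it equals $\sqrt3\,c_k\sum_j(\phi^q_j)^2\Gamma(\gamma_j)+o(1)$. This converges, because for $0<s<1$
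$$
\gamma_{\lfloor sq\rfloor}\to\sum_{m:\,\alpha_m<\alpha_k}c_m^2+3c_k^2\int_0^1(1-u)(1-u-s)_+\,du .
$$
By Lemma 1(i), (2) holds, and $\bar v(\alpha_k)$ is within a factor $1\pm\epsilon$ of $\sqrt3\,c_kE\psi'(\zeta_1)>0$. The ratio of the two sides of (3) is at least $(1-\epsilon)^2(E\psi'(\zeta_1))^2/E\psi(\zeta_1)^2$, which tends to $1$ as $\epsilon\to0$. ∎

### A.3 Proof of Theorem 2

We construct an energy $G(q)$ that decreases in $q$, and show that endogeneity at scale $q$ forces it to decrease there.

**Step 1: A moment bound on one segment.** Fix a segment $I=\{i_0+1,\dots,i_0+\Lambda\}$, and let $E_I$ denote conditional expectation given $\mathcal F_{t_{i_0}}$. In Steps 1 and 2, the sequences $x$ and $a$ are set to zero outside $I$.

Write $\hat u(\xi)=\sum_ju_je^{\mathrm ij\xi}$, and let $\int$ stand for $\int_{-\pi}^\pi d\xi/2\pi$. For real $q\ge1$, put
$$
\omega_q(\xi)=\frac1{1+\sqrt{q|\xi|}},\qquad d_q(\xi)=-q\,\partial_q\omega_q(\xi)=\frac{\sqrt{q|\xi|}}{2(1+\sqrt{q|\xi|})^2},
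$$
$$
G_I(q)=E_I\int\omega_q|\hat a|^2,\qquad D_I(q)=E_I\int d_q|\hat a|^2 .
$$

**Lemma 2.** *Let $q\ge1$ be an integer. Let $(\chi_j)_{j\ge1}$ be a complex $\mathcal F_{t_{i_0}}$-measurable sequence, with $\chi_j=0$ for $j\le0$. Suppose that $|\chi_j|+q|\chi_{j+1}-\chi_j|\le\Psi_j$ for $j\ge1$, where $\Psi$ is nonrandom, nonincreasing and finitely supported. Then*
$$
E_I\sum_ia_i|(\chi*x)_i|^2\le C\Big(q\Psi_1^2+\sum_{j\ge1}\Psi_j^2\Big)G_I(q).
$$

*Proof.* Cut $\mathbb Z$ into consecutive blocks $J_k$ of length $q$. Set $\Psi_j=\Psi_1$ for $j\le0$, and
$$
A_k=\sum_{i\in J_k}a_i,\qquad\Theta_k=\sum_{m\ge0}\Psi^2_{(m-1)q+1}A_{k-m}.
$$
Then $\sum_{l<i}\Psi_{i-l}^2a_l\le\Theta_k$ for $i\in J_k$. The sequence $H=\chi*x$ satisfies
$$
H_{i+1}-H_i=\chi_1x_i+\sum_{j\ge1}(\chi_{j+1}-\chi_j)x_{i-j}.
$$
On $J_k$, write $H_i$ as its value at the first index, plus $\chi_1$ times a partial sum of $x$, plus fewer than $q$ sums of the last type. The corresponding quadratic variations are at most $\Theta_k$, $\Theta_k$, and $\Theta_k/q^2$ for each of the last sums. BDG and Minkowski's inequality give $E_I\max_{J_k}|H_i|^4\le CE_I\Theta_k^2$.

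By the Cauchy–Schwarz and Young inequalities,
$$
E_I\sum_ia_i|H_i|^2\le C\Big(E_I\sum_kA_k^2\Big)^{1/2}\Big(E_I\sum_k\Theta_k^2\Big)^{1/2}\le C\Big(2\Psi_1^2+\frac1q\sum_{j\ge1}\Psi_j^2\Big)E_I\sum_kA_k^2 .
$$
The average of $\sum_kA_k^2$ over the $q$ positions of the blocks is $q^{-1}\int|\sum_{j=1}^qe^{\mathrm ij\xi}|^2|\hat a|^2$. This is at most $Cq\int\omega_q|\hat a|^2$. ∎

**Step 2: Endogeneity costs energy.**

**Lemma 3.** *Let $q\ge2$ be an integer, $\phi=\phi^q$ and $F=\phi*x$. Then*
$$
\begin{aligned}
&\text{(i)}&E_I\Big|\sum a_iF_i\Big|&\le C\Big(D_I(q)\,E_I\sum a_i\Big)^{1/2},\\
&\text{(ii)}&\Big|E_I\sum a_i(\phi^2*a)_i-\tfrac13G_I(q)\Big|&\le CD_I(q)+Ch^2\Lambda/q,\\
&\text{(iii)}&E_I\Big|\sum a_i\big(F_i^2-(\phi^2*a)_i\big)\Big|&\le C\big(D_I(q)G_I(q)\big)^{1/2}+Ch^2\Lambda q^{-1/2}.
\end{aligned}
$$

*Proof.* We use two facts. First, if $A\ge u_1\ge\dots\ge u_q\ge0$ and $u$ vanishes elsewhere, summation by parts gives
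$$
|\hat u(\xi)|\le\frac{CAq}{1+q|\xi|}.\tag{A.5}
$$
Second, $d_q$ is comparable to $(q|\xi|)^{1/2}\wedge(q|\xi|)^{-1/2}$, so $\int q(1+q|\xi|)^{-2}d_q^{-1}\le C$. By Parseval's identity and Cauchy–Schwarz, any finitely supported random sequence $U$ satisfies
$$
E_I|\hat U(\xi)|^2\le\frac{Aq}{(1+q|\xi|)^2}\ \text{ for all }\xi\quad\Longrightarrow\quad E_I\Big|\sum a_iU_i\Big|\le C\sqrt{AD_I(q)}.\tag{A.6}
$$

For (i), combine $E_I|\hat F|^2=|\hat\phi|^2E_I\sum a_i$ with (A.5) and (A.6).

For (ii), the sum equals $\int\operatorname{Re}\widehat{\phi^2}\,|\hat a|^2$. We have $|\widehat{\phi^2}-\omega_q/3|\le Cd_q+C/q$. This follows from $|\widehat{\phi^2}(\xi)-1/3|\le q|\xi|+C/q$ when $q|\xi|\le1$, and from (A.5) otherwise. It remains to note that $\int|\hat a|^2\le h^2\Lambda$.

For (iii), write
$$
F^2-\phi^2*a=\phi^2*(x^2-a)+U,\qquad U_i=2\sum_{j,m\ge1}\phi_j\phi_{j+m}x_{i-j}x_{i-j-m}.
$$
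The $x_i^2-a_i$ are martingale differences, so $E_I\|\phi^2*(x^2-a)\|_{\ell^2}^2\le Ch^2\Lambda/q$. By Cauchy–Schwarz, this part contributes at most $Ch^2\Lambda q^{-1/2}$. For the other part,
$$
\hat U(\xi)=2\sum_le^{\mathrm il\xi}x_l(\chi*x)_l,\qquad \chi_m=1_{\{m\ge1\}}\sum_{j\ge1}e^{\mathrm ij\xi}\phi_j\phi_{j+m}.
$$
Thus $E_I|\hat U(\xi)|^2=4E_I\sum_la_l|(\chi*x)_l|^2$.

Both $\phi_j\phi_{j+m}$ and $q\phi_j(\phi_{j+m}-\phi_{j+m+1})$ are nonnegative, nonincreasing in $j\ge1$, and at most $1/q$. By (A.5), Lemma 2 applies with $\Psi_m=C(1+q|\xi|)^{-1}1_{\{m\le q\}}$. Hence (A.6) applies with $A=CG_I(q)$. ∎

**Step 3: Pathwise bounds and part (a).** Part (a) is trivial for $\eta\ge1/20$. Otherwise fix $\delta\in(10\eta,1/2)$, so that $h^2\le n^{\delta/5}$ for large $n$. Cover $\{1,\dots,\lfloor C_1n\rfloor\}$ by $O(n/\Lambda)$ consecutive segments of length $\Lambda=\lceil n^{1-\delta/2}\rceil$. Put
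$$
G=\frac1n\sum_IG_I,\qquad D=\frac1n\sum_ID_I,\qquad\theta=D/G .
$$
If $\Xi_I\prec h^2\Lambda/n$ is known at the end of segment $I$, then (A.2) gives
$$
\sum_I(\Xi_I-E_I\Xi_I)\prec h^2\sqrt{\Lambda/n}\prec n^{-\delta/20}.\tag{A.7}
$$

Let $q\in[n^\delta/2,n^{1-\delta}]$ be an integer. Restarting the convolutions at each segment alters only its first $q$ terms. This changes $B_t(q)$, $S(q)$ and $S^\circ(q)$ by $O_\prec(h^2n^{-\delta/2})$. The same bound holds, uniformly in $t$, for the contribution of an unfinished segment to $B_t(q)$.

Apply (A.7) to $n^{-1}$ times each of the restarted quantities
$$
\sum a_i,\qquad\Big|\sum a_iF_i\Big|,\qquad\sum a_iF_i^2,\qquad\sum a_i(\phi^2*a)_i.
$$
Then sum the bounds of Lemma 3 over $I$, using Cauchy–Schwarz and $D\le G/2$. We obtain events $\Omega_n$ with $P(\Omega_n)\to1$ on which
$$
\Big|\frac1n\sum_IE_I\sum_{i\in I}a_i-\langle X,X\rangle_1\Big|\le n^{-\delta/25}
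$$
and, simultaneously for all these $q$,
$$
\begin{aligned}
\sup_t|B_t(q)|&\le C\big(D(q)\langle X,X\rangle_1\big)^{1/2}+n^{-\delta/25},\\
|S(q)-\tfrac13G(q)|+|S^\circ(q)-\tfrac13G(q)|&\le C\sqrt{\theta(q)}\,G(q)+n^{-\delta/25}.
\end{aligned}\tag{A.8}
$$

For $q\le\Lambda$ and $|\xi|\le1/\Lambda$, we have $\omega_q\ge1/2$ and $|\sum_{i\in I}a_ie^{\mathrm ii\xi}|\ge\cos(1)\sum_{i\in I}a_i$. Hence $G(q)\ge c(n\Lambda)^{-1}\sum_I(E_I\sum_{i\in I}a_i)^2$. Since $\langle X,X\rangle_1$ is bounded below, Cauchy–Schwarz shows that on $\Omega_n$
$$
c_1\le G(q)\le C_1h^2\qquad(1\le q\le\Lambda).\tag{A.9}
$$
As $-qG'(q)=D(q)$, it follows that
$$
\int_1^\Lambda\theta(q)\frac{dq}q=\log\frac{G(1)}{G(\Lambda)}\le2\eta_n\log n+C_1.\tag{A.10}
$$
Also, $|q\,\partial_q\log\omega_q|$ and $|q\,\partial_q\log d_q|$ are at most $1/2$. Therefore
$$
\tfrac12\theta(q)\le\theta(q')\le2\theta(q)\qquad(q\le q'\le2q).\tag{A.11}
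$$

If $\theta(q)$ is below a small universal constant, (A.8) and (A.9) give $S(q),S^\circ(q)\ge G(q)/6$ for large $n$. They then give $\rho(q)^2+\rho'(q)^2\le C\theta(q)+o(1)$. For larger $\theta(q)$, this inequality holds because its left side is at most $2$.

Integrate over $\alpha\in[\delta,1-\delta]$ and use (A.10) and (A.11). On $\Omega_n$, the integral in the theorem is at most $4\delta+C\eta+o(1)$. Letting $\delta\downarrow10\eta$ proves (a).

**Step 4: The cascade and part (b).** Consider a cascade with steps of length $\Delta$. On step $k+1$, the integrand of $M^q$ is $\sqrt{n\Delta/q}\,y_k$, where
$$
y_k=\sum_{u=1}^k\Big(1-\frac{\nu_u+\dots+\nu_k}q\Big)_+\zeta_u .
$$
For $q\ge8$, let $l$ be the largest integer with $8(2b)^l\le q$. Put $\tau=2^{-l}q$ and $L=b^{l+2}$. Then
$$
8b^l\le\tau<16b^{l+1},\qquad2^l\le q^{1/(\beta+1)},\qquad L\le b^2q^{\beta/(\beta+1)}.\tag{A.12}
$$
Let $m_j=L^{-1}\sum_{k=0}^{L-1}Ey_k^j$ for $j=1,2$.

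**Lemma 4.** *The vectors $(y_k,\zeta_{k+1})_{jL\le k<(j+1)L}$, $j\ge0$, are i.i.d. Moreover, $\|y_k\|_4\le C\sqrt\tau$ and $m_1\ge c\sqrt{\tau/\beta}$. In particular, $m_2\ge c\tau/\beta$ and $\varrho:=m_1/\sqrt{m_2}\ge c/\sqrt\beta$.*

*Proof.* At a positive multiple of $L$, the burst has size at least $(2b)^{l+2}>q$, which erases all earlier terms of $y_k$. Bursts strictly between two consecutive multiples of $L$ use only increments from that stretch. This proves the first claim.

The weights in $y_k$ lie in $[0,1]$ and are nondecreasing in $u$. They vanish if $k-u+1\ge2\tau$, since $[u,k]$ then contains at least $\tau/b^l$ multiples of $b^l$. Summation by parts bounds $|y_k|$ by the largest absolute backward partial sum of at most $2\tau$ of the $\zeta_u$. Doob's inequality gives the moment bound.

Each indicator in $\nu_v$ is nonincreasing in each $\zeta_u$. Hence every term of $y_k$ has nonnegative mean, and every level contributes a nonnegative amount to $-E[\nu_v\zeta_u]$. We may therefore discard terms.

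Let $s=\lceil\tau/64\rceil$, so that $s\le b^{l+1}/4$. Consider the triples $(u,v,k)$ such that

- $v\in(0,L)$ is a multiple of $b^l$ at distance at least $b^{l+1}/4$ from $b^{l+1}\mathbb Z$;
- $v-s<u\le v\le k<v+s$.

There are at least $s^2L/(2b^l)$ of them. For each, $[u,k]$ contains no multiple of $b^{l+1}$, and $k-u\le\tau/32$. Thus
$$
\nu_u+\dots+\nu_k\le\sum_{j\le l}2(2b)^j\Big(1+\frac\tau{32b^j}\Big)\le\frac q2+\frac q8<q .
$$
So the positive part is inactive, and the $u$th term of $y_k$ has mean $-q^{-1}\sum_{v'=u}^kE[\nu_{v'}\zeta_u]$.

We have $\operatorname{Var}H_v^l\le1+\log(b+1)\le2\beta$ and $b^l+v-u\le\tau$. Level $l$ at $v'=v$ therefore contributes
$$
\frac{(2b)^l}q\cdot\frac{(b^l+v-u)^{-1/2}}{(2\pi\operatorname{Var}H^l_v)^{1/2}}\ge\frac{b^l}\tau(4\pi\beta\tau)^{-1/2}.
$$
Summing over the triples gives $Lm_1\ge cL\sqrt{\tau/\beta}$. ∎

In Design II with $q=q(\alpha)$, (A.12) gives $K/L\ge b^{-2}n^{\alpha/2}$. Both $K$ and $L$ are powers of two, so $L$ divides $K$ for large $n$. By Lemma 4,
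$$
E\Big(\frac1{Km_j}\sum_{k<K}y_k^j-1\Big)^2\le C\beta^2L/K\qquad(j=1,2).\tag{A.13}
$$
Consequently,
$$
\rho(q)\ge\frac{K^{-1}\sum_{k<K}y_k}{(K^{-1}\sum_{k<K}y_k^2)^{1/2}}=\varrho\,(1+o_p(1)).
$$
Since $\beta\le3/\eta$, part (b) follows. ∎

### A.4 Proof of Theorem 3

For (a), we first find long runs of scales with nearly equal variance. We then show that averages over such a run concentrate strongly enough to allow a union bound over all values of that variance. Fix $\delta\in(0,1/8)$ and keep the notation of Step 3 above.

**Step 1: Runs with a common variance.** Since $\eta_n\log\log n\to0$, we can choose integers $m=m_n$ and numbers $\lambda_n\to0$ with
$$
\frac m{\log\log n}\to\infty,\qquad m\le(\log\log n)^2,\qquad\frac{m}{\lambda_n}\Big(\eta_n+\frac1{\log n}\Big)\to0 .
$$
For $\alpha\in[2\delta,1/2-2\delta]$ and $0\le j\le m$, put $\alpha_j=\alpha-j\log2/\log n$ and $q_j=q(\alpha_j)$. Then $q_{j+1}\ge2q_j$. Define
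$$
\mathcal R_\alpha=\Omega_n\cap\{\log G(q_0)-\log G(q_m)\le\lambda_n\}.
$$
The function $\alpha\mapsto\log G(q(\alpha))$ is monotone. By (A.10), on $\Omega_n$,
$$
\int_{2\delta}^{1/2-2\delta}\big(\log G(q_0)-\log G(q_m)\big)\,d\alpha\le\frac{m\log2}{\log n}(2\eta_n\log n+C_1)=o(\lambda_n).
$$
Hence
$$
\int_{2\delta}^{1/2-2\delta}P(\mathcal R_\alpha^c)\,d\alpha\to0.\tag{A.14}
$$
On $\mathcal R_\alpha$, (A.11) gives $\theta(q_j)\le C\lambda_n$ for $j<m$. By (A.8) and (A.9), uniformly on this event,
$$
S(q_j)=\tfrac13G(q_0)(1+o(1))\qquad(0\le j<m).\tag{A.15}
$$

**Step 2: Concentration at a fixed variance.** Let $\mathcal G$ be the set of integer powers of $1+1/\log n$ in $[c_1/6,C_1h^2]$, with the constants of (A.9). It has $O(\log^2n)$ elements. Fix $z\in\mathbb R$, $g\in\mathcal G$ and nonrandom $e_0,\dots,e_{m-1}\in[0,1]$. Put
$$
\mathcal E^j_t=\exp\Big(\frac{\mathrm izM_t^{q_j}}{\sqrt g}+\frac{z^2\langle M^{q_j},M^{q_j}\rangle_t}{2g}\Big).
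$$
Let $\varsigma$ be the first time at which one of these $m$ brackets reaches $2g$, with $\varsigma=\infty$ if none does. Then $|\mathcal E^j_{t\wedge\varsigma}|\le e^{z^2}$.

On the time span of each segment $I$, let $\vartheta^j_t=\vartheta^j_I$ be the value of $e_j\mathcal E^j_{t\wedge\varsigma}$ at the start of that segment. Define the complex martingale
$$
\mathcal L_t=\sum_{j<m}\int_0^t\vartheta_s^j\,dM_s^{q_j}.
$$
By BDG, $\sup_t|e_j\mathcal E^j_{t\wedge\varsigma}-\vartheta_t^j|\prec\sqrt{\Lambda/n}$. Since $d\mathcal E^j=\mathrm izg^{-1/2}\mathcal E^jdM^{q_j}$, another application of BDG gives, on $\{\varsigma>1\}$,
$$
\sum_{j<m}e_j(\mathcal E_1^j-1)=\frac{\mathrm iz}{\sqrt g}\mathcal L_1+O_\prec(n^{-\delta/4}).\tag{A.16}
$$

The bracket of $\mathcal L$ is
$$
\langle\mathcal L,\overline{\mathcal L}\rangle_1=\frac1n\sum_I\sum_{i\in I}a_i|(\chi^I*x)_i|^2,\qquad\chi^I=\sum_{j<m}\vartheta^j_I\phi^{q_j}.
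$$
Each $\chi^I$ satisfies the hypothesis of Lemma 2 with $q=q_0$ and $\Psi_l=2e^{z^2}\sum_jq_j^{-1/2}1_{\{l\le q_j\}}$. Because the $q_j$ grow geometrically,
$$
q_0\Psi_1^2+\sum_l\Psi_l^2\le C_z\sum_{j,k<m}2^{-|j-k|/2}\le C_zm .
$$
Restart the convolutions as in Step 3 of A.3, and apply (A.7) and Lemma 2. This yields
$$
\langle\mathcal L,\overline{\mathcal L}\rangle_1\le C_zmG(q_0)+O_\prec(n^{-\delta/20}).\tag{A.17}
$$
Fix this value of $C_z$. For $\epsilon>0$, (A.1) applied to the real and imaginary parts gives
$$
P\big(\exists g\in\mathcal G:\ |\mathcal L_1|>\epsilon m\sqrt g,\ \langle\mathcal L,\overline{\mathcal L}\rangle_1\le5C_zmg\big)\le4\,\#\mathcal G\,e^{-\epsilon^2m/(20C_z)}.\tag{A.18}
$$
The right side tends to zero, because $m/\log\log n\to\infty$.

**Step 3: Proof of part (a).** The remainders in (A.16) and (A.17) are uniform over $\mathcal G$. We may therefore take $g$ to be the random point $g^*\in\mathcal G$ nearest to $G(q_0)/3$.

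On $\mathcal R_\alpha$, (A.15) gives $S(q_j)/g^*\to1$ uniformly, so $\varsigma>1$ for large $n$. By (A.17), the bracket condition in (A.18) holds on $\mathcal R_\alpha$ outside an event of vanishing probability. Put $\widetilde Z_j=M_1^{q_j}/\sqrt{g^*}$, so that $\mathcal E^j_1=e^{\mathrm iz\widetilde Z_j+z^2/2}(1+o(1))$. Then (A.16) and (A.18) show that
$$
\sup_{\alpha,(e_j)}E\Big[1_{\mathcal R_\alpha}\Big|\frac1m\sum_{j<m}e_j\Big(f(\widetilde Z_j)-\int f\,d\Phi\Big)\Big|\Big]\to0\tag{A.19}
$$
for $f(y)=e^{\mathrm izy}$. Fourier inversion and dominated convergence extend (A.19) to smooth, compactly supported $f$.

On $\mathcal R_\alpha$, Lemma 1(ii), (A.9) and (A.15) give
$$
Z_n(\alpha_j)=(\widetilde Z_j+o_p(1))(1+o_p(1)),
$$
with bounds in probability that do not depend on $\alpha$ or $j$. Also, $\sup_y|f(\lambda(y+s))-f(y)|\to0$ as $(\lambda,s)\to(1,0)$. Thus (A.19) remains true with $Z_n(\alpha_j)$ in place of $\widetilde Z_j$.

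Now take $e_j=1_{\mathcal A_n}(\alpha_j)$ and integrate over $\alpha$. Use (A.14) and $\max_j|\alpha_j-\alpha|\to0$, and then let $\delta\to0$. This gives
$$
\int_{\mathcal A_n}\Big(f(Z_n(\alpha))-\int f\,d\Phi\Big)d\alpha\overset p\to0 .
$$
Finally, choose smooth compactly supported $f_1,f_2$ with $f_1\le1_{(-\infty,z]}\le1-f_2$ and with $\int(1-f_1-f_2)\,d\Phi$ arbitrarily small. Part (a) follows.

**Step 4: Design III and part (b).** Fix $\alpha\in(0,1/2)$ and $q=q(\alpha)$. For large $n$ we have $\lceil n/R\rceil>q$, so $F^q$ restarts at each stage. By (A.12), $K_j/L$ is an integer of size at least $n^{\alpha/3}$ for every $j\le R$. Moreover, $P(U_j\ge\sqrt{\log R})\ge R^{-2/3}$, so $P(J\le R)\to1$.

For each $j\le R$, let $M_j$ and $S_j$ be the contributions that the cascade on stage $j$ would make to $M_1^q$ and $S(q)$, whether or not it is run. The triples $(M_j,S_j,U_j)$ are independent, and
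$$
s_j:=ES_j=EM_j^2=\frac{nm_2}{qR^2K_j}.
$$
Thus $s_{j+1}=R^4s_j$. By Lemma 4 and (A.12), $s_1\ge cR^2/\beta\to\infty$.

By Chebyshev's inequality and (A.13) with $K_j$ in place of $K$, with probability tending to one,
$$
|S_j/s_j-1|\le1/R\quad\text{and}\quad|M_j|\le R\sqrt{s_j}\qquad\text{for all }j\le R.
$$
The stages before $J$ therefore contribute $o_p(\sqrt{s_J})$ to $M_1^q$ and $o_p(s_J)$ to $S(q)$. The equidistant stages have expected bracket at most $1/3$, so they contribute $O_p(1)$ to both. By Lemma 1(ii),
$$
Z_n(\alpha)=(1+o_p(1))\big(M_J/\sqrt{s_J}+o_p(1)\big).\tag{A.20}
$$

With $y_k$ and $\zeta_k$ referring to stage $j$, write
$$
\frac{M_j}{\sqrt{s_j}}=\varrho U_j+U_j',\qquad U_j'=(K_jm_2)^{-1/2}\sum_{k<K_j}(y_k-m_1)\zeta_{k+1}.
$$
The vector $(U_j,U_j')$ has covariance matrix $\operatorname{diag}(1,1-\varrho^2)$. By Lemma 4 and (A.2), it is a sum of $K_j/L$ i.i.d. centered vectors whose third absolute moments add up to at most $C\beta^{3/2}(L/K_j)^{1/2}\le n^{-\alpha/7}$.

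Let $f$ be bounded with three bounded derivatives. Smooth the indicator of $[\sqrt{\log R},\infty)$ over a width $R^{-2}$. Since $U_j$ is standard normal, this changes expectations by $O(R^{-2})$. Replace the summands one at a time by Gaussian vectors with the same covariance, as in Lindeberg's method. Taylor's formula gives, uniformly in $j$,
$$
E\big[f(U_j')\mid U_j\ge\sqrt{\log R}\big]-Ef\big(\sqrt{1-\varrho^2}\,\zeta_1\big)=O\big(R^{2/3}(R^{-2}+R^6n^{-\alpha/7})\big)\to0 .
$$
By independence of the stages, this conditional law is the law of $U'_J$ given $J=j$. Hence $U_J'$ is tight, and each of its limit laws is centered normal with variance at most one.

On the other hand, on $\{J\le R\}$,
$$
\varrho U_J\ge c\sqrt{\log R/\beta}\ge c\sqrt{\eta_n\log\log n}.
$$
Both assertions of (b) now follow from (A.20). ∎
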